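# Logarithmic Gap Dependence in Overparametrized Asymmetric Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Chen and Ding proved that early-stopped gradient descent on an overparametrized factorization recovers the best rank-$r$ approximation of any matrix with relative singular value gap $\delta>0$. Their iteration count is polynomial in $1/\delta$, and their initialization is exponentially small in $1/\delta$. We determine how far the gap dependence can be improved by changing only the stepsizes. At every fixed accuracy, a predetermined schedule of positive stepsizes recovers the same matrix in $O(\log(1/\delta))$ iterations, from a Gaussian initialization of size polynomial in $\delta$. This iteration count is optimal. The speedup needs both long steps and overparametrization: bounded nonnegative schedules require $\Omega(1/\delta)$ iterations at large width, and narrow factorizations require $\Omega(1/\sqrt\delta)$ iterations under any stepsizes.

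## 1 Introduction

Fix $X\in\mathbb R^{m\times n}$ with singular values $1\ge\sigma_1\ge\sigma_2\ge\cdots$. For $F\in\mathbb R^{m\times k}$ and $G\in\mathbb R^{n\times k}$, consider the objective

$$f(F,G)=\tfrac12\|FG^\top-X\|_F^2 \tag{M}$$

and gradient descent with a stepsize schedule,

$$(F_{t+1},G_{t+1})=(F_t,G_t)-\eta_t\nabla f(F_t,G_t). \tag{GD}$$

When $k\ge\operatorname{rank}X$, every minimizer reproduces all of $X$, including any noise. Jiang, Chen and Ding [JCD] showed that (GD) nevertheless passes close to the best rank-$r$ approximation $X_r$.

Suppose $\sigma_1=1$, $\sigma_r=\tau$ and $\sigma_{r+1}\le(1-\delta)\tau$, with $\delta\le1/2$. Their theorem gives error $\epsilon\le1/(m+n+k)$ after $O(\tau^{-3}\delta^{-2}\log\frac1{\tau\delta\epsilon})$ constant steps, from initialization size $\rho=(c\tau\delta\epsilon)^{1/(c\delta)}$. Their experiments support the scalings $T\asymp\delta^{-1}\log(1/\epsilon)$ and $\rho\asymp\epsilon^{1/\delta}$. We ask whether these costs are inherent in gradient descent.

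**Our results.** Both costs can be reduced exponentially in $1/\delta$, with the objective, the update rule and the form of the initialization unchanged.

> With enough overparametrization, a predetermined schedule of positive stepsizes makes (GD) output $X_r$ in a number of iterations logarithmic in $1/\delta$. No predetermined schedule has a better dependence on the gap.

The table shows the dependence on $\delta$ alone. Section 4 gives the exact hypotheses.

| Width | Stepsizes | Iterations | Source |
|---|---|---|---|
| $k\ge r$ | constant | $O(\delta^{-2}\log(1/\delta))$ | [JCD] |
| $k\ge\min\{m,n\}$ | predetermined, positive | $O(\log(1/\delta))$ | Theorem 4.1 |
| any | predetermined, real | $\Omega(\log(1/\delta))$ | Theorem 4.3(a) |
| all large $k$ | predetermined, in $[0,1/(10\epsilon)]$ | $\Omega(1/\delta)$ | Theorem 4.3(b) |
| $k+\log n\le cn\sqrt\delta$ | arbitrary | $\Omega(1/\sqrt\delta)$ | Theorem 4.3(c) |

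**Analysis and challenges.** The construction has to overcome three obstacles.

(i) *Nearly equal growth rates.* Near the origin, a positive step changes the ratio between modes $r$ and $r+1$ by a factor as close to one as $1+O(\delta)$. Fast separation must come from the cubic term of the gradient.

(ii) *Random, imbalanced factors.* The initialization differs between these modes by far more than $\delta$. It must be forgotten to high accuracy, while the imbalance between $F$ and $G$ stays small through very long steps.

(iii) *Arbitrary spectrum.* Singular values may accumulate at zero, so some directions never forget their initialization. They must be decoupled from the others and removed separately.

## 2 Related work

The closest result is [JCD]. Incremental learning from small initialization has since been studied for matrix sensing [JLLDL], for symmetric gradient flow [MV], and for two-layer linear networks in high dimension [MBB]. These works separate modes by their growth rates. To our knowledge, all earlier guarantees for recovering $X_r$ by (GD) are at least polynomial in $1/\delta$.

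Block Krylov methods achieve the dependence $\delta^{-1/2}$ [MM]. Our lower bound for narrow factorizations adapts the Chebyshev-node instance of Bakshi and Narayanan [BN]. We include it to show that the width assumption is needed, and claim no novelty for that instance.

Stepsize schedules give polynomial acceleration on strongly convex problems [AP], and polynomial lower bounds are known there [LY]. Adaptive long steps accelerate local convergence to a minimizer in overparametrized factorization [DDJ]. A spiked schedule accelerates factorization by Muon [RSK]. Our target $X_r$ is in general a saddle point of (M).

Several ingredients are known. The Newton–Schulz iteration is classical, as is the computation of spectral projectors by composing low-degree maps [H]. Two-cycles of gradient descent are studied in [CB]. We use the symmetrization of [YD], as [JCD] does, and the approximate conservation of imbalance from [DHL]. The new point is that the single scalar $\eta_t$ provides enough control to assemble these ingredients into a spectral threshold.

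## 3 Intuitions and the symmetric setting

This section is motivation only. If $X$ and $F=G$ are diagonal, each diagonal entry obeys

$$a_+=a\bigl(1+\eta(\sigma-a^2)\bigr). \tag{3.1}$$

A long step can bring $a^2$ to a scale $s\gg1$, where $\sigma$ is a small perturbation. Write $z=a^2/s$. Three operations are then available.

* **Forgetting.** Take $\eta=1/(3s)$ and replace $s$ by $4s/9$. Then $z\mapsto z(3-z)^2/4$. This is the Newton–Schulz map, which drives $z$ to 1. The leading correction is of order $\sigma/s$ and does not depend on the initialization.
* **Comparing.** Take $\eta=1/(3s)$ and replace $s$ by $2s/9$. Then
$$z\mapsto\psi(z):=z(3-z)^2/2 .$$
This map has a repelling fixed point $z_*=3-\sqrt2$ and an attracting two-cycle $1\leftrightarrow2$. Points at distance $\delta$ on opposite sides of $z_*$ approach opposite phases of the cycle in $O(\log(1/\delta))$ steps.
* **Erasing.** Take $\eta=1/s$. Then $z\mapsto z(1-z)^2$, which sends 1 to 0 and fixes 2.

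We choose the scale so that the midpoint of the gap sits at $z_*$. The phase of the oscillation then records on which side of the gap a singular value lies, and one step erases the unwanted phase.

## 4 Main results and analysis

### 4.1 Main theorems

Let $d=\max\{m,n\}$, and let $\|\cdot\|$ be the operator norm. Let $\mathcal X(\tau,\delta)$ be the set of $m\times n$ matrices with $\|X\|\le1$ and no singular value in $((1-\delta)\tau,\tau)$. For such $X$, put $r=\#\{i:\sigma_i\ge\tau\}$. We initialize

$$(F_0,G_0)=\frac{\rho}{3\sqrt{m+n+k}}(\tilde F_0,\tilde G_0),$$

where $\tilde F_0,\tilde G_0$ have independent $N(0,1)$ entries. For $\sigma_1=1$, this is the initialization of [JCD].

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\tau\in(0,1]$, $\delta,p\in(0,1/2]$ and $0<\epsilon\le\tau/2$, and set*

$$T_\star=\frac C\epsilon\Bigl(\log\frac d{\delta p}+\frac1\tau\log^2\frac1\epsilon\Bigr).$$

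*For every $0<\rho\le e^{-T_\star}$ there is a schedule of $T\le T_\star$ positive stepsizes, depending only on $(d,\tau,\delta,\epsilon,p,\rho)$, such that*

$$\mathbb P\bigl(\|F_TG_T^\top-X_r\|\le\epsilon\bigr)\ge1-p$$

*for every $X\in\mathcal X(\tau,\delta)$ and every width $k\ge\#\{i:\sigma_i\ge\epsilon/60\}$.*

If the nonzero singular values stay away from zero, the dependence on the accuracy is logarithmic as well.

**Theorem 4.2.** *Let $\kappa\ge1$. For matrices in $\mathcal X(\tau,\delta)$ whose nonzero singular values are at least $1/\kappa$, and widths $k\ge\operatorname{rank}X$, Theorem 4.1 holds with a schedule that also depends on $\kappa$ and with*

$$T_\star=C\kappa\Bigl(\log\frac{d\kappa}{\delta p}+\frac1\tau\log\frac1\epsilon\Bigr).$$

For the lower bounds, call a fixed choice $(\rho,\eta_0,\dots,\eta_{T-1})$ *$(\epsilon,p)$-accurate at width $k$* if it attains error at most $\epsilon$ with probability at least $1-p$ on each $X\in\mathcal X(1,\delta)$.

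**Theorem 4.3.** *Let $0<\delta\le1/4$ and $0<\epsilon\le1/16$.*

*(a) Let $m=n=2$. At any width, an $(\epsilon,\delta)$-accurate schedule of real stepsizes has $T\ge\frac12\log_3(1/\delta)-1$.*

*(b) Let $m=n=2$. There is $k_0(\delta,\epsilon)$ such that, at any width $k\ge k_0$, an $(\epsilon,1/2)$-accurate schedule with $\rho^2\le\epsilon$ and $0\le\eta_t\le1/(10\epsilon)$ has*

$$T\ge\frac1{4\delta}\log\frac1{8\epsilon}.$$

*(c) Let $q$ be an integer with $1\le q\le1/(3\sqrt\delta)$, and let $m=n\ge1+(q+1)\lceil32k+64\log n\rceil$. There is $X\in\mathcal X(1,\delta)$ with $r=1$ such that, with probability at least $1-1/n$,*

$$\|F_tG_t^\top-X_1\|>1/4$$

*simultaneously for all $t\le q$, all $\rho$ and all real stepsizes.*

We make three remarks.

* *Gap and initialization.* Fix $d,\tau,\epsilon$ and take $p=\delta$. Theorem 4.1 gives $T=O(\log(1/\delta))$ with $\rho=\delta^{O(1)}$. Part (a) matches this iteration count.
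* *Long steps.* Part (b) shows that the scaling $\delta^{-1}\log(1/\epsilon)$ observed in [JCD] cannot be beaten at large width by steps up to order $1/\epsilon$. For small $\epsilon$, this is far beyond the stability threshold $1/\sigma_1$. Our schedule does not depend on $k$, so it applies at the same widths.
* *Overparametrization.* By part (c), success in $T\le1/(3\sqrt\delta)$ steps forces $k+\log n\gtrsim n/T$. Logarithmic iteration counts therefore require nearly full width.

### 4.2 Proof sketch for Theorem 4.1

Let $L\asymp\log(1/\delta)+\tau^{-1}\log^2(1/\epsilon)$ and $N\asymp\epsilon^{-1}(L+\log(d/p))$. The schedule has five phases.

| Phase | Stepsizes | Length |
|---|---|---|
| 1. Align and inflate the factors | equal to 1, then one long step | $N+1$ |
| 2. Forget the initialization | growing by the factor $9/4$ | $2N$ |
| 3. Compare with the threshold | one long step, then growing by $9/2$ | $O(L)$ |
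| 4. Erase and descend | one erasing step, then growing by $9/4$ | $O(L)$ |
| 5. Converge to $X_r$ | constant, then growing by $9/4$ | $O(L)$ |

Phase 2 is the delicate one. A Lipschitz estimate would amplify errors by $e^{O(N)}$, while Phase 1 gains only $e^{-\Omega(\epsilon N)}$. We show instead that the imbalance obeys a contraction up to summable errors, and that each Newton–Schulz step is nonexpansive.

After Phase 2, both factors are close to one matrix whose modes with $\sigma_i\ge\epsilon/30$ follow (3.1) exactly. The remaining phases amplify errors by only $e^{O(L)}$, so a direct comparison finishes the proof.

## 5 Discussion

The polynomial cost of a small gap in [JCD] is unavoidable for bounded nonnegative steps at large width, and for narrow factors. Long steps and overparametrization together reduce it to a logarithm.

The schedule is a theoretical construction in exact arithmetic. Its iterates become much larger than $X$, and it targets one threshold rather than visiting every $X_s$. For general spectra, the factor $1/\epsilon$ makes it worse than the bound of [JCD] when $\epsilon$ is much smaller than $\delta^2$. That factor comes from aligning the small singular values in Phase 1, and we do not know whether it is necessary.

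## References

[AP] J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.

[BN] A. Bakshi, S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191.

[CB] L. Chen, J. Bruna. Beyond the edge of stability via two-step gradient updates. *ICML*, 2023.

[DDJ] D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.

[DHL] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.

[DS] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[H] N. Higham. *Functions of Matrices*. SIAM, 2008.

[JCD] L. Jiang, Y. Chen, L. Ding. Algorithmic regularization in model-free overparametrized asymmetric matrix factorization. arXiv:2203.02839.

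[JLLDL] J. Jin, Z. Li, K. Lyu, S. Du, J. Lee. Understanding incremental learning of gradient descent: a fine-grained analysis of matrix sensing. *ICML*, 2023.

[LY] K. Liu, Y. Ye. Silver rate is (almost) optimal for gradient descent: the strongly convex case. arXiv:2609.26873.

[MBB] S. Martin, F. Bach, G. Biroli. Silent alignment in two-layer linear networks: a high-dimensional perspective. arXiv:2610.29864.

[MM] C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015.

[MV] H. Min, R. Vidal. Understanding incremental learning with closed-form solution to gradient flow on overparameterized matrix factorization. arXiv:2508.20344.

[RSK] M. Rhee, J. Simon, D. Karkada. Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509.

[YD] T. Ye, S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. arXiv:2106.14289.

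## Organization of Appendix

Appendix A derives Theorems 4.1 and 4.2 from two propositions, which are proved in Appendix B. Appendix C contains the lower bounds and Appendix D the auxiliary lemmas.

## A Proof of Theorems 4.1 and 4.2

By rotational invariance we may take $X$ diagonal and nonnegative. Pad it with zeros to a $d\times d$ matrix $\Sigma$, and pad the shorter factor with zero rows. These rows stay zero. We compare (GD) with the *symmetric dynamics*

$$A_+=A+\eta(\Sigma-AA^\top)A. \tag{A.1}$$

The *amplification* of a trajectory of (A.1) is $\prod_t\bigl(1+\eta_t+3\eta_t(\|A_t\|+1)^2\bigr)$.

Throughout, $S$ is a sufficiently large absolute constant. The implicit constants in the estimates that determine $S$ do not depend on it. A *run from scale $s_0$* consists of the steps $\eta_j=1/(3s_j)$ with $s_{j+1}=4s_j/9$.

Set $\mu=\epsilon/30$ for Theorem 4.1 and $\mu=1/\kappa$ for Theorem 4.2. Let $h=\#\{i:\sigma_i\ge\mu\}$, so that $h\ge r$. Call $A$ *split*, with *amplitudes* $a_1,\dots,a_h$ and *tail* $W$, if

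$$A=\begin{pmatrix}\operatorname{diag}(a_i)V\\ W\end{pmatrix},\qquad VV^\top=I_h,\qquad WV^\top=0.$$

Then $AA^\top=\operatorname{diag}(a_i^2)\oplus WW^\top$. The dynamics (A.1) preserves this form. Each amplitude follows (3.1), and the tail follows (A.1) with a target of norm at most $\mu$.

A *profile* is a differentiable function $x:[0,1]\to\mathbb R$ satisfying

$$|x-1|\le\frac1S,\qquad\Bigl|x'-\frac2{9S}\Bigr|\le\frac1{S^2}. \tag{A.2}$$

**Parameters.** For Theorem 4.1, let $\ell$ be the least integer with $3S(4/9)^\ell\le\epsilon/3$. For Theorem 4.2, let $\ell=0$. With $L_0$ from Proposition B.2, put

$$\omega=\frac\epsilon2\Bigl(\frac{\epsilon^2}7\Bigr)^{\ell},\qquad n_1=\Bigl\lceil\frac{9S}\tau\log\frac{3S}\omega\Bigr\rceil,\qquad L=n_1+\Bigl\lceil\log\frac1\delta\Bigr\rceil+L_0,\qquad\beta=e^{-C_2L}.$$

The constant $C_2$ is chosen last.

**Phases 1–4.** Run the schedule of Proposition B.1. With probability at least $1-p$, both factors end within Frobenius distance $O(\beta)$ of a split matrix $A^\circ$. From now on we follow (A.1) from $A^\circ$. The schedule of Proposition B.2 brings this trajectory to a split matrix with

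$$\|A\|^2\le3S,\qquad a_i^2\ge1\ \ (i\le r),\qquad|a_i|\le e^{-L}\ \ (r<i\le h).$$

**Phase 5.** Take $n_1$ steps of size $\eta=1/(9S)$. The bound $\|A\|^2\le3S$ persists by Lemma D.1(i).

For $i\le r$, the map (3.1) is odd, increasing on $[0,\sqrt{3S}]$, and fixes $\sqrt{\sigma_i}$. Hence $e=a_i^2-\sigma_i$ stays nonnegative, and

$$e_+=a_i^2(1-\eta e)^2-\sigma_i\le e(1-\eta a_i^2)\le(1-\eta\tau)e.$$

After $n_1$ steps, $e\le\omega$. For $r<i\le h$, each step multiplies $|a_i|$ by at most $1+\eta$. At the end, $a_i^2\le e^{-n_1}\le\omega$.

Next take $\ell$ steps of a run from scale $3S$. These steps have $s_j>\epsilon/3$, so $\eta_j\le1/\epsilon$ and $\mu/s_j\le0.1$. Lemma D.1(i) gives $\|W_j\|\le1.1\sqrt{s_j}$, so the final tail satisfies $\|W\|^2\le\epsilon/2$. For Theorem 4.2 the tail is zero throughout.

Define the error of amplitude $i$ as $|a_i^2-\sigma_i|$ for $i\le r$, and as $a_i^2$ otherwise. While it is at most $\epsilon/2$, one of these $\ell$ steps multiplies it by at most $7/\epsilon^2$. In the two cases this follows from

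$$e_+=e(1-\eta e)^2-\sigma_i\eta e(2-\eta e)\qquad\text{and}\qquad a_+^2\le(1+\eta)^2a^2.$$

By the choice of $\omega$, all errors remain at most $\epsilon/2$. Therefore $\|A_TA_T^\top-X_r\|\le\epsilon/2$.

**Return to (GD).** During Phase 5 we have $\|A\|^2\le4S$, so its amplification is at most $O(1)^{n_1}O(1/\epsilon)^\ell=e^{O(L)}$. With Proposition B.2, the total amplification from $A^\circ$ is $e^{O(L)}$, uniformly in $\beta$.

Choose $C_2$ large. Lemma D.1(iii) then keeps both factors within $\epsilon/8$ of the symmetric trajectory. Since $\|A_T\|^2\le1+\epsilon/2$, we obtain $\|F_TG_T^\top-X_r\|\le\epsilon$.

The schedule has length $3N+1+O(L)$, where $N=O\bigl(\mu^{-1}(L+\log\frac d{p\mu})\bigr)$. Moreover, $\log(1/\omega)$ is $O(\log^2(1/\epsilon))$ for Theorem 4.1 and $O(\log(1/\epsilon))$ for Theorem 4.2. For large $C$, this gives $T\le T_\star$, and $\rho\le e^{-T_\star}$ meets the hypothesis of Proposition B.1. ∎

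## B Steps for proving Theorems 4.1 and 4.2

**Proposition B.1 (Forgetting the initialization).** *Let $\mu\in(0,1]$ and $0<\beta\le1/S$. Put*

$$R=\frac{30d^2}p,\qquad N=\Bigl\lceil\frac{16}\mu\log\frac R{\beta\mu}\Bigr\rceil,$$

*and let $0<\rho\le8^{-N}\beta/R$. There are a positive schedule of length $3N+1$ and a profile $x$, depending only on these parameters, with the following property.*

*Suppose $k\ge q:=\#\{i:\sigma_i\ge\mu/2\}$. With probability at least $1-p$, both factors end within Frobenius distance $O(\beta)$ of a split matrix $A^\circ$ with amplitudes $\sqrt S\,x(\sigma_i)$ and norm at most $(1+1/S)\sqrt S$. If no $\sigma_i$ lies in $(0,\mu)$, the tail of $A^\circ$ is zero.*

*Proof.* Let $\varrho=R\rho$ and $H=\beta/\varrho\ge1$. The schedule is $N$ steps of size 1, one step of size $H$, and $2N$ steps of a run from scale $s_0=S(9/4)^{2N}$. We work on the event of Lemma D.2. Define

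$$A=\tfrac12(F+G),\quad B=\tfrac12(F-G),\quad M=A^\top A+B^\top B,\quad D=A^\top B+B^\top A.$$

Then (GD) reads $A_+=A+\eta\dot A$ and $B_+=B+\eta\dot B$, where

$$\dot A=\Sigma A-AM+BD,\qquad\dot B=-\Sigma B-BM+AD. \tag{B.1}$$

*Step 1: the linear phase.* By induction, for $t\le N$ each factor has Frobenius norm at most $3^t\varrho$. Each also differs by at most $27^t\varrho^3$ from the iteration with the cubic terms removed. After the long step, this difference is at most $3H\,27^N\varrho^3\le2^{-N}\beta$.

Let $P(\sigma)=(1+H\sigma)(1+\sigma)^N$. The linear iteration ends at

$$A^{\rm lin}=P(\Sigma)A_{\rm init},\qquad B^{\rm lin}=P(-\Sigma)B_{\rm init}.$$

On $[0,1]$ we have $P(\sigma)\le2^{N+1}H$, $|P(-\sigma)|\le H$ and $|P(\sigma)P(-\sigma)|\le H^2$. Hence

$$\|A^{\rm lin}\|_F\le2^{N+1}\beta,\qquad\|B^{\rm lin}\|_F\le\beta,\qquad\|(A^{\rm lin})^\top B^{\rm lin}\|_F\le\beta^2.$$

The true iterate therefore has $\|B\|_F\le2\beta$ and $\|D\|_F\le10\beta^2$. Both $\|A\|$ and $\|A^{\rm lin}\|$ are at most $2^N\le\sqrt{s_0}$.

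*Step 2: the imbalance stays small.* Index the run by $j=0,\dots,2N$, and put $w=\|B\|_F+\|D\|_F$. Thus $w_0\le3\beta$. We show by induction that

$$\|A_j\|\le1.1\sqrt{s_j},\qquad w_j\le6\beta.$$

Under these bounds, $0\preceq\eta M\preceq I/2$, $\|\dot A\|=O(s^{3/2})$ and $\|\dot B\|_F=O(sw)$. From $B_+=B(I-\eta M)-\eta\Sigma B+\eta AD$ we get

$$\|B_+\|_F\le\|B\|_F+O(w/\sqrt s).$$

In $D_+$ the terms linear in $\eta$ cancel, leaving $D_+=D+\eta^2(\dot A^\top\dot B+\dot B^\top\dot A)$. Expanding with (B.1) gives

$$D_+=D-\eta^2(M^2D+DM^2-MDM)+\eta^2D^3+\eta^2E,$$

where $E$ collects the terms containing $\Sigma$ and $\|E\|_F=O(s^{3/2}w)$.

Work in an eigenbasis of $M$, with eigenvalues $m_i$. The first two terms multiply $D_{il}$ by $1-\eta^2(m_i^2+m_l^2-m_im_l)\in[0,1]$. Consequently,

$$w_{j+1}\le\bigl(1+O(s_j^{-1/2})\bigr)w_j.$$

Since $\sum_{j<2N}s_j^{-1/2}\le2/\sqrt S$, the product of these factors is at most 2 for large $S$. This proves the bound on $w$. Also,

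$$A_{j+1}=A_j+\eta_j(\Sigma-A_jA_j^\top)A_j+\Delta_j,\qquad\|\Delta_j\|_F=O(\beta^2/\sqrt{s_j}). \tag{B.2}$$

Lemma D.1(i) now gives $\|A_{j+1}\|\le1.1\sqrt{s_{j+1}}$, closing the induction.

*Step 3: the leading rows become orthonormal.* Let $j_1$ be the last index with $s_{j_1}\ge d/\beta^2$, and write $\hat s=s_{j_1}$. This index exists, $j_1<2N$, and $\hat s\le3d/\beta^2$. Define

$$\bar A_0=A^{\rm lin},\qquad\bar A_{j+1}=\bar A_j(I-\eta_j\bar A_j^\top\bar A_j).$$

Then $\|\bar A_j\|\le\sqrt{s_j}$. Lemma D.1(ii) and (B.2) give

$$\|A_{j_1}-\bar A_{j_1}\|_F\le\beta+\sum_{j<j_1}\bigl(\sqrt{d/s_j}+\|\Delta_j\|_F\bigr)=O(\beta).$$

The iteration for $\bar A$ preserves singular vectors and maps a singular value $a$ to $a(1-\eta_ja^2)$. By convexity, $(1-u)^{-2}\le1+15u/4$ on $[0,1/3]$. It follows that $a^{-2}-s_j^{-1}$ is nonincreasing for each nonzero singular value. Therefore

$$0\preceq I-\bar A_{j_1}\bar A_{j_1}^\top/\hat s\preceq(I+\bar A_0\bar A_0^\top/\hat s)^{-1}. \tag{B.3}$$

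Let $\xi$ be a unit vector supported on the first $h$ coordinates. We use the identity

$$\xi^\top(I+\bar A_0\bar A_0^\top/\hat s)^{-1}\xi=\min_v\bigl(\|\xi-\bar A_0v\|^2+\hat s\|v\|^2\bigr). \tag{B.4}$$

Choose the least-norm $v$ for which $\bar A_0v$ and $\xi$ agree in the first $q$ coordinates. Lemma D.2 gives

$$\|v\|\le\frac R{\rho P(\mu)}\le\frac{R^2e^{-\mu N/2}}{\beta\mu},\qquad\|\xi-\bar A_0v\|\le R^2\frac{P(\mu/2)}{P(\mu)}\le R^2e^{-\mu N/4}.$$

With $\Theta=R/(\beta\mu)$, the quantity (B.4) is thus at most $\Theta^{-4}+\Theta^{-11}\le\nu^2$, where $\nu=\beta^2/d$.

Let $U$ be the first $h$ rows of $\bar A_{j_1}/\sqrt{\hat s}$, and let $Y$ be the remaining rows. By (B.3), the singular values of $U$ lie in $[\sqrt{1-\nu^2},1]$. Its polar factor $V$ therefore satisfies $\|U-V\|\le\nu^2$. Since the whole matrix has norm at most 1, we also have $\|YV^\top\|\le\nu$. Hence

$$A^\circ_{j_1}=\sqrt{\hat s}\begin{pmatrix}V\\ Y(I-V^\top V)\end{pmatrix}$$

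is split, has norm at most $\sqrt{\hat s}$, and lies within Frobenius distance $2\nu\sqrt{d\hat s}\le4\beta$ of $\bar A_{j_1}$.

Suppose no $\sigma_i$ lies in $(0,\mu)$. The last $d-h$ rows of $\bar A_0$ then have Frobenius norm at most $\varrho\le\beta$, and are only multiplied by contractions. In this case we set the tail to zero, at a further cost of at most $\beta$.

*Step 4: the profile.* Continue $A^\circ_j$ by (A.1), and put $A^\circ=A^\circ_{2N}$. Lemma D.1(i) gives $\|A_j^\circ\|\le(1+1/S)\sqrt{s_j}$. By Lemma D.1(ii),

$$\|A_{j+1}-A^\circ_{j+1}\|_F\le(1+\eta_j)\|A_j-A_j^\circ\|_F+\|\Delta_j\|_F.$$

Since $\sum_j\eta_j\le1$, the distance remains $O(\beta)$. The same holds for $F=A+B$ and $G=A-B$.

The amplitudes of $A_j^\circ$ are $\sqrt{s_j}\,x_j(\sigma_i)$, where

$$x_{j_1}\equiv1,\qquad x_{j+1}=1-\tfrac12(x_j-1)^2(x_j+2)+\frac{\sigma x_j}{2s_j}.$$

Induction gives $|x_j-1|\le1/s_j$ and $|x_j'|\le1/s_j$, using for the derivative

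$$\Bigl|x_{j+1}'-\frac1{2s_j}\Bigr|=\Bigl|\frac{x_j-1}{2s_j}+\frac{x_j'}2\Bigl(3(1-x_j^2)+\frac\sigma{s_j}\Bigr)\Bigr|\le\frac5{s_j^2}.$$

The last step has $s_j=9S/4$. Hence $x=x_{2N}$ satisfies (A.2). ∎

**Proposition B.2 (Comparing and erasing).** *There is an absolute integer $L_0$ with the following property. Let $x$ be a profile, and let $L\ge\max\{L_0,\log\frac1{\delta\tau}\}$ be an integer. There is a positive schedule of length $O(L)$, depending only on $(x,\tau,\delta,L)$, such that for $X\in\mathcal X(\tau,\delta)$ the dynamics (A.1) takes any $A^\circ$ as in Proposition B.1 to a split matrix with*

$$\|A\|^2\le3S,\qquad a_i^2\ge1\ \ (i\le r),\qquad|a_i|\le e^{-L}\ \ (r<i\le h).$$

*Its amplification is $e^{O(L)}$. The constants do not depend on $x$.*

*Proof.* Let $\gamma=\delta\tau/(8S)$. Let $n_0=2\lceil C_1L\rceil+1$, with $C_1$ large enough for Lemma D.3 to apply with this $\gamma$ and $L$.

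*Step 1: centering the gap.* Take one step of size $J=15^{n_0}e^{3L}$. The amplitudes become $-JS^{3/2}u(\sigma_i)$, where

$$u=x^3-\frac{\sigma x}S-\frac x{JS}.$$

By (A.2),

$$u=1+O(1/S),\qquad u'=-\frac1{3S}+O(S^{-2})\le-\frac1{4S}.$$

Set $\tau_*=(1-\delta/2)\tau$ and $s_0=J^2S^3u(\tau_*)^2/z_*$. The normalized squared amplitudes are $z=z_*u(\sigma_i)^2/u(\tau_*)^2$. They satisfy

$$z\in[1,z_*-\gamma]\ \ (i\le r),\qquad z\in[z_*+\gamma,2]\ \ (r<i\le h).$$

The whole matrix has norm at most $(1+O(1/S))JS^{3/2}\le\sqrt{2s_0}$.

*Step 2: the two-cycle.* Take $n_0$ steps $\eta_j=1/(3s_j)$, now with $s_{j+1}=2s_j/9$. The final scale $\bar s=s_{n_0}$ satisfies

$$5^{n_0}e^{3L}\le\sqrt{\bar s}\le e^{O(L)}.$$

Lemma D.1(i) gives $\|A_j\|\le(1+1/S)\sqrt{2s_j}$. Each normalized squared amplitude therefore stays in $[0,3]$ and obeys

$$z_{j+1}=\tfrac12z_j(3-z_j+\sigma_i/s_j)^2=\psi(z_j)+O(1/\bar s).$$

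On $[0,3]$ we have $|\psi'|\le9/2$. By Lemma D.3, $z_{n_0}$ is within

$$\zeta=O\bigl(2^{-2^L}+5^{n_0}/\bar s\bigr)$$

of 2 when $i\le r$, and of 1 when $r<i\le h$.

*Step 3: erasure.* Take one step of size $1/\bar s$. The new amplitudes have absolute value $\sqrt{\bar sz}\,|1-z+\sigma_i/\bar s|$. For $r<i\le h$ and large $L_0$, this is at most

$$\sqrt{3\bar s}\,(\zeta+1/\bar s)=O\bigl(e^{O(L)}2^{-2^L}+e^{-3L}\bigr)\le e^{-2L}.$$

For $i\le r$, it lies between $0.9\sqrt{2\bar s}$ and $1.1\sqrt{2\bar s}$. Lemma D.1(i) bounds the norm of the whole matrix by $1.1\sqrt{2\bar s}$.

*Step 4: descent.* Perform a run from scale $2\bar s$ until the scale lies in $(S,9S/4]$. This takes $O(L)$ steps and preserves $\|A\|\le1.1\sqrt s$.

The interval $[0.9,1.1]$ is invariant under $y\mapsto y(3-y^2+\sigma/s)/2$ for $s\ge S$. The first $r$ amplitudes therefore end with $a_i^2\ge0.81S\ge1$. The others grow by at most $\prod(1+\eta_j)\le e$. The final norm satisfies $\|A\|^2\le3S$.

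The step of size $J$ contributes $e^{O(L)}$ to the amplification. Every other step has $\eta\le1$ and $\eta\|A\|^2\le3$, and contributes $O(1)$. ∎

## C Proof of Theorem 4.3

**Part (a).** Take $X=\operatorname{diag}(1,\sigma)$ and fix the initialization. For $t\ge1$, the entries of $F_t,G_t$ are polynomials in $\sigma$ of degree at most $3^{t-1}$. Thus $P(\sigma)=(F_TG_T^\top)_{22}$ has degree at most $q=3^T$.

Suppose $q\le1/(3\sqrt\delta)$. Then $(q+2)\delta<1$. By a union bound, some initialization succeeds at $\sigma=1$ and at all $q+1$ nodes of Lemma D.4. That lemma gives $1-\epsilon\le P(1)\le e\epsilon$, a contradiction.

**Part (b).** Suppose that accurate schedules with $T<\frac1{4\delta}\log\frac1{8\epsilon}$ exist for infinitely many $k$. Along a subsequence, $T$ is constant and $\rho$ and the stepsizes converge.

The Gram matrix of the four rows of $F_0,G_0$ converges in probability to $(\rho^2/9)I$. Under (GD), this Gram matrix evolves by a polynomial map. For $X=\operatorname{diag}(1,\sigma)$, the output therefore converges to that of an initialization with orthogonal rows of equal length.

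In this limit the two modes decouple. For the rows $f,g$ of one mode, put $y=\langle f,g\rangle$, $w=\|f\|^2+\|g\|^2$ and $e=\sigma-y$. Then

$$y_+=(1+\eta^2e^2)y+\eta ew,\qquad w_+=(1+\eta^2e^2)w+4\eta ey, \tag{C.1}$$

with $y_0=0$ and $0\le w_0\le\epsilon$. Accuracy forces $y_T(1)\ge1-\epsilon$, and $|y_T(\sigma)|\le\epsilon$ for all $\sigma\in[0,1-\delta]$.

*No overshoot at $\sigma=2\epsilon$.* From (C.1),

$$e_+=e(1-\eta w-\eta^2ey),\qquad w_+-2y_+=(1-\eta e)^2(w-2y).$$

Assume $0\le y<2\epsilon$ and $0\le w-2y\le\epsilon$. Then $\eta e\le1/5$ and $\eta w+\eta^2ey\le1/2+1/100$. Both assumptions persist, so $e_t(2\epsilon)>0$ for all $t\le T$.

*No overshoot at $\sigma=1-\delta$.* A state with $e=0$ is fixed by every step. If $e_t(\sigma)=0$ for some $\sigma\in[2\epsilon,1-\delta]$, then $y_T(\sigma)=\sigma>\epsilon$, which is excluded. By continuity, $e_t>0$ on this whole interval.

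Denote the trajectory at $1-\delta$ by primes. Then $y_t'$ is nondecreasing, so $0\le y_t'\le\epsilon$ and $e_t'\ge1/2$. Since $\eta_te_t'w_t'\le y_{t+1}'$, we also have $\eta_tw_t'\le2\epsilon$ for $t<T$.

*Comparison with $\sigma=1$.* Let $\Lambda_t=(1+2\delta)^{2t}\le1/(8\epsilon)$. We claim that the trajectory at $\sigma=1$ satisfies

$$y_t'\le y_t\le\Lambda_ty_t',\qquad w_t'\le w_t\le\Lambda_tw_t'.$$

This holds at $t=0$. Assume it at time $t<T$. On the segment joining the two triples $(y,w,\sigma)$, we have $0\le y\le1/8$, $e\ge5/8$ and $\eta w\le1/4$. On this segment,

$$\partial_yy_+=1-\eta w+\eta^2e(e-2y)\ge0,\qquad\partial_yw_+=2\eta(2e-2y-\eta we)\ge0.$$

The derivatives in $w$ and $\sigma$ are also nonnegative, so the lower bounds persist. Moreover, $0<e_t\le e_t'+\delta\le(1+2\delta)e_t'$. Substituting this in (C.1) gives the upper bounds at time $t+1$.

Thus $y_T(1)\le\Lambda_T\epsilon\le1/8$, a contradiction.

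**Part (c).** Let $b=\lceil32k+64\log n\rceil$. With the nodes of Lemma D.4, take

$$X=\operatorname{diag}(1,\lambda_0I_b,\dots,\lambda_qI_b,0).$$

Let $g^\top$ be the first row of $\Omega=[\tilde F_0,\tilde G_0]$, and let $\Omega_j$ be its $b\times2k$ block at $\lambda_j$. By the standard Gaussian bounds [DS], each of the events

$$\|g\|>\sqrt{2k}+u,\qquad\sigma_{\min}(\Omega_j)<\sqrt b-\sqrt{2k}-u$$

has probability at most $e^{-u^2/2}$. Take $u=\sqrt b/4$. With probability at least $1-1/n$, we then have $\|g\|\le\sqrt b/2\le\sigma_{\min}(\Omega_j)$ for all $j$.

For any stepsizes, the columns of $F_t,G_t$ lie in the column span of $[\Omega,X\Omega,\dots,X^t\Omega]$. Let $v$ be the first column of $F_tG_t^\top$, with $t\le q$. For some $\mathbb R^{2k}$-valued polynomial $P$ of degree at most $q$, its first entry is $g^\top P(1)$ and its $j$-th block is $\Omega_jP(\lambda_j)$.

Lemma D.4 gives $|v_1|\le e\|(v_2,\dots,v_n)\|$. Error at most $1/4$ would require $|v_1|\ge3/4$ and $\|(v_2,\dots,v_n)\|\le1/4$, which is impossible. ∎

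## D Auxiliary lemmas

**Lemma D.1.** *Let $\|\Sigma\|\le1$ and $\eta>0$.*

*(i) A step of (A.1) satisfies*

$$\|A_+\|\le\max_{0\le a\le\|A\|}|a-\eta a^3|+\eta\|\Sigma\|\|A\|.$$

*If $\eta=1/(3s)$ and $\|A\|\le2\sqrt s$, this is at most $\frac23\sqrt s\,(1+\|\Sigma\|/s)$.*

*(ii) For $\eta=1/(3s)$, the map $A\mapsto A-\eta AA^\top A$ is nonexpansive in Frobenius norm on $\{\|A\|^2\le2s\}$.*

*(iii) Suppose $F,G$ are within Frobenius distance $\Delta\le1$ of $A$. After one step of (GD) and of (A.1), they are within $(1+\eta+3\eta(\|A\|+1)^2)\Delta$ of $A_+$.*

*Proof.* Part (i) follows from the singular value decomposition, and from $|a-a^3/3|\le2/3$ on $[0,2]$.

For (ii), $AA^\top A$ is the gradient of the convex function $\frac14\|AA^\top\|_F^2$. On the stated convex set, its Hessian has eigenvalues in $[0,6s]$. The derivative of the map therefore has eigenvalues in $[-1,1]$.

Part (iii) follows by replacing the three factors of each cubic term one at a time. ∎

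**Lemma D.2 (Initialization).** *Let $q\le\min\{m,n,k\}$ and $R=30d^2/p$. With probability at least $1-p$, both initial factors have Frobenius norm at most $R\rho$, and the first $q$ rows of $(F_0+G_0)/2$ have smallest singular value at least $\rho/R$.*

*Proof.* We have $\mathbb E(\|F_0\|_F^2+\|G_0\|_F^2)\le\rho^2d/2$. By Markov's inequality, the first claim fails with probability at most $p/2$.

Let $\Gamma$ be a standard Gaussian $q\times k$ matrix, and put $j=k-q+1$. The distance $d_i$ from row $i$ to the span of the other rows has the $\chi_j$ law. Moreover, $\sigma_q(\Gamma)^{-2}\le\operatorname{tr}(\Gamma\Gamma^\top)^{-1}=\sum_id_i^{-2}$.

For $u=p/(4d)$, the Chernoff bound gives $\mathbb P(d_i\le u\sqrt j)\le(u\sqrt e)^j\le2u$. Hence $\sigma_q(\Gamma)\ge u\sqrt{j/d}$ with probability at least $1-p/2$.

The rows in question have the law of $\rho\Gamma/\sqrt{18(m+n+k)}$, and $m+n+k\le3dj$. Their smallest singular value is then at least $\rho u/(\sqrt{54}\,d)\ge\rho/R$. ∎

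**Lemma D.3 (Two-cycle).** *There is an absolute constant $C$ such that, for $\gamma\in(0,1/4]$ and integers $L\ge1$ and $j\ge C\log(1/\gamma)+L$, the iterate $\psi^{2j+1}(z)$ lies within $2\cdot2^{-2^L}$ of 2 for $z\in[1,z_*-\gamma]$. It lies within the same distance of 1 for $z\in[z_*+\gamma,2]$.*

*Proof.* Since $\psi'(z)=\frac32(3-z)(1-z)$, the map $\psi$ is a decreasing bijection of $[1,2]$, with $|\psi'|\le3/2$ there. Expansion shows that $\Psi=\psi\circ\psi$ satisfies

$$\Psi(z)=z(1+g(z))^2,\qquad g(z)=\tfrac14(z-1)(2-z)(z-z_*)(3+\sqrt2-z),$$

where $1+g>0$ on $[1,2]$.

Because $\Psi'(1)=\Psi'(2)=0$, there is $K\ge2$ with $|\Psi(z)-i|\le K|z-i|^2$ for $i\in\{1,2\}$. Outside the $1/(2K)$-neighborhoods of 1 and 2, the formula shows that $\Psi$ multiplies $z-z_*$ by at least $1+c$, for an absolute $c>0$.

The orbit therefore enters the neighborhood on its own side of $z_*$ within $O(\log(1/\gamma))$ iterations. After at least $L$ more, $K|z-i|\le2^{-2^L}$. A final application of $\psi$ exchanges the endpoints. ∎

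**Lemma D.4 (Chebyshev extrapolation).** *Let $\delta\le1/4$, $q\ge1$, and $\lambda_j=\frac{1-\delta}2(1+\cos\frac{j\pi}q)$ for $0\le j\le q$. Every vector-valued polynomial $P$ of degree at most $q$ satisfies*

$$\|P(1)\|\le e^{3q\sqrt\delta}\max_j\|P(\lambda_j)\|.$$

*Proof.* Let $l_j$ be the Lagrange basis at these nodes. The sign of $l_j(1)$ is $(-1)^j$. Thus $\sum_j|l_j(1)|$ is the value at 1 of the polynomial interpolating $(-1)^j$, which is a rescaled Chebyshev polynomial $T_q$. This value is

$$T_q\Bigl(\frac{1+\delta}{1-\delta}\Bigr)\le\Bigl(\frac{1+\sqrt\delta}{1-\sqrt\delta}\Bigr)^q\le e^{3q\sqrt\delta}.$$

The claim follows from $P(1)=\sum_jl_j(1)P(\lambda_j)$. ∎
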